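\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tF}{\widetilde F}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{A Linear Number of Randomized First-Order Inquiries Suffices for Binary Logistic Regression at Polynomial Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-order oracle complexity of binary logistic regression with $n$ features at accuracy $n^{-p}L^2R^2$. Here $L$ and $R$ are known bounds on the norms of the data matrix and of a minimizer, $p\ge1$ is fixed, and $n$ is sufficiently large in terms of $p$. We give a randomized method that makes $O(pn)$ oracle inquiries, whatever the number of samples. For $p\ge8$, randomized methods need $\Omega(n)$ inquiries for logistic regression and $\Omega(pn\log n)$ for general smooth convex functions. In this regime logistic regression is therefore strictly easier than smooth convex optimization. The method applies to all generalized linear models with convex $C^2$ losses of bounded curvature, and on that class the bound $O(pn)$ is optimal for $p\ge16$. Computation between inquiries is not counted.
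\end{abstract}

\section{Introduction}
\label{sec:intro}

We begin with notation. The symbol $\|\cdot\|$ stands for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. The $j$-th component of a vector $x$ is $x^{(j)}$. For a scalar $t$ we put $t_+:=\max\{t,0\}$ and $\jb t:=1+|t|$. The interval between $u$ and $u'$ is written $[u,u']$, in either order. The total mass of a measure $\varpi$ is $|\varpi|$. The letter $Z$, with or without a subscript, denotes a standard Gaussian vector in $\R^n$.

This paper answers the following question.
\begin{itemize}
\item[] \emph{Can a first-order method designed for binary logistic regression use fewer oracle inquiries, by more than a constant factor, than any method for general smooth convex optimization?}
\end{itemize}

For a data matrix $A\in\R^{N\times n}$ with rows $a_i^\top$ and labels $b\in\{-1,1\}^N$, the logistic loss is
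\begin{equation}\label{eq:logistic}
l_{A,b}(x):=\sum_{i=1}^N2\log\bigl(1+\exp(-b^{(i)}a_i^\top x)\bigr).
\end{equation}
We assume that $\|A\|\le L$ and that there is a minimizer $x^*$ with $\|x^*\|\le R$, where $L$ and $R$ are known. The goal is a point with error at most $\varepsilon L^2R^2$.

We work with a larger, normalized class. Let $\cG_n$ consist of the \emph{generalized linear losses}
\begin{equation}\label{eq:glm}
f(x)=\sum_{i=1}^N\phi_i(a_i^\top x),\qquad \phi_i\in C^2(\R),\quad 0\le\phi_i''\le1,\quad \|A\|\le1,
\end{equation}
with $N$ arbitrary, that have a minimizer $x^*$ in the unit ball. We write $f^*:=f(x^*)$. The function $l_{A,b}(Rx)/(LR)^2$ belongs to $\cG_n$. In turn, $\cG_n$ is contained in the class $\cF_n$ of convex functions on $\R^n$ with $1$-Lipschitz gradient and a minimizer in the unit ball.

A \emph{randomized first-order method} learns about $f$ only by submitting points $x$ to an oracle, which returns the exact pair $(f(x),\nabla f(x))$. Each inquiry, and the output, may depend arbitrarily on the earlier answers and on internal randomness. The cost of the method is the number of inquiries.

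\subsection{Related Work}

The known results closest to our question are the following.
\begin{itemize}
\item Accelerated gradient descent solves $\cF_n$ with $O(1/\sqrt\varepsilon)$ inquiries \citep{nesterov}. \citet{os} constructed logistic regression datasets on which no deterministic method does better, as long as the number of inquiries is a small fraction of $n$. This covers accuracies down to order $n^{-2}$.
\item The center of gravity method takes $O(n\log(1/\varepsilon))$ inquiries. For small $\varepsilon$ this is optimal for general convex functions \citep{ny}, even with randomization \citep{bgp}. Variants that exploit structure replace $n$ by an effective dimension and keep the logarithm \citep{dong,gladin}.
\item Convex quadratics can be minimized exactly with $O(n)$ inquiries. \citet{bhsw} proved nearly matching randomized lower bounds, and \citet{liu} obtained bounds in terms of the Hessian spectrum.
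\item Newton-type methods for logistic regression converge linearly, with iteration bounds that grow with the size of the solution or of the initial level set \citep{ksj,doikov}. \citet{kos} gave nearly optimal deterministic methods for matrix games that use products with $A$ and $A^\top$.
\end{itemize}
The oracles in the last item are stronger than ours. For instance, $n$ products $Ax$ reveal the whole data matrix, while a first-order inquiry returns $n+1$ numbers however large $N$ is. For $\varepsilon=n^{-p}$ with $p>2$ and unrestricted $N$, the best bound for logistic regression that we know of is the general one, $O(pn\log n)$.

\subsection{Motivation and Main Results}

\citet{os} asked whether a method aimed only at logistic regression can beat the bound for smooth convex optimization. Their answer is negative when the number of inquiries is below the dimension. Their datasets behave like least squares problems, and beyond $n$ inquiries least squares and smooth convex optimization have different complexities. It is thus not clear which of the two logistic regression resembles there.

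We settle this at polynomial accuracy. Fix $p$, let $\varepsilon=n^{-p}$, and let $n$ be sufficiently large in terms of $p$. For randomized methods we prove the following, with absolute constants.
\begin{itemize}
\item For $p\ge1$, $O(pn)$ inquiries suffice on $\cG_n$, and hence for logistic regression (Theorem~\ref{thm:upper}).
\item For $p\ge8$, logistic regression requires $\Omega(n)$ inquiries (Theorem~\ref{thm:logistic}). For $p\ge16$, the class $\cG_n$ requires $\Omega(pn)$ (Theorem~\ref{thm:glm}).
\item For $p\ge8$, the class $\cF_n$ requires $\Omega(pn\log n)$ inquiries (Proposition~\ref{pro:smooth}). This adapts a classical argument. We include it so that the separation holds within one model.
\end{itemize}

The method maintains an ellipsoid that contains $x^*$. Near an approximate minimizer of a smoothed version of $f$, a difference of two gradients confines $x^*$ to a slab. If the smoothing is finer than the ellipsoid by a factor slightly more than $n$, such a slab reduces the volume by a power of $n$. An ordinary cut guarantees only a constant factor, and the difference is the saving of $\log n$.

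The main task is to find that approximate minimizer with $o(n)$ inquiries. Here we use \eqref{eq:glm}: each summand is a function of one variable, so $m$ fixed random shifts smooth it to a resolution of about $1/m$, in any dimension.

We use several known devices. They are Gaussian smoothing \citep{dbw}, low-dimensional searches and centroid cuts \citep{ny}, an accelerated proximal outer loop \citep{guler}, accuracy certificates \citep{nor}, and a determinant potential \citep{hak}. The idea of tying each iterate to earlier ones on several time scales, in order to limit the total change of curvature, is adapted from the prox multi-point method of \citet{kos}.

Section~\ref{sec:fixed} solves the smoothed problem in a fixed metric. Section~\ref{sec:upper} updates the metric and proves the upper bound. Section~\ref{sec:lower} contains the lower bounds.

\section{Sublinear Complexity Under a Fixed Metric}
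\label{sec:fixed}

In Sections~\ref{sec:fixed} and~\ref{sec:upper} we fix $p\ge1$ and take $n$ sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. Let $\Lambda$ be the largest power of two not exceeding $n^{1/6000}$, and set
\begin{gather*}
W:=\Lambda^{40},\qquad \delta:=W^{-26},\qquad m:=\Lambda^4/\delta,\qquad r:=n\Lambda^5,\qquad \rho:=r/\sqrt W=n\Lambda^{-15},\\
K:=n^{p+4},\qquad \tau:=n^{-3},\qquad q:=2\cdot10^5\lceil p+4\rceil .
\end{gather*}
Then $W^{150}\le n$ and $\Lambda^q\ge K^{30}$. The exponents have not been optimized.

Let $\cS:=\{1,2,4,\dots,\Lambda\}$, and let $(w_s)_{s\in\cS}$ be the probability vector proportional to $s^{-q}$. For a positive definite matrix $B$ define
\[
F_B(x):=\sum_{s\in\cS}w_s\,\E f(x+sBZ),\qquad F:=F_I .
\]
Convexity gives $F_B\ge f$. In this section we make the following assumption. It will be obtained by rescaling in Section~\ref{sec:upper}.

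\begin{assum}\label{assum}
We have $f(x)=\sum_i\phi_i(a_i^\top x)$ with $\|a_i\|=1$, $\phi_i\in C^2(\R)$, $0\le\phi_i''\le\nu_i$ and $\sum_i\nu_i\le K$, and $f$ has a minimizer $x^*$. Two points $\bar x,\bar z$ of norm at most $K$ are given, with
\[
F(\bar x)-f^*\le1\qquad\text{and}\qquad\|x^*-\bar z\|\le r .
\]
\end{assum}

\subsection{A Sampled Smoothing}

The projection of the random shift $sZ$ on a unit vector has a law $\kappa$ with density $\kappa(t)=\sum_sw_s(2\pi s^2)^{-1/2}e^{-t^2/2s^2}$. It satisfies
\begin{equation}\label{eq:kappa}
\kappa(t)\le C\jb t^{-q-1}\ \ \text{for all }t,\qquad \kappa(t)\ge c\jb t^{-q-1}\ \ \text{for }|t|\le4\Lambda .
\end{equation}
For the upper bound, use $e^{-t^2/2s^2}\le C\min\{1,(s/\jb t)^{q+2}\}$ and sum two geometric series. For the lower bound, keep one term with $s\le\jb t\le5s$.

A \emph{hinge} is a pair $(i,\vartheta)$ with $\vartheta\in\R$. Let $\mu$ be the measure on hinges that equals $\phi_i''(\vartheta)\,d\vartheta$ for each $i$. Inside integrals we write $a$ for $a_i$. We write $u,u',u^*$ for the values of $a_i^\top(\cdot)-\vartheta$ at $x,x',x^*$. Define
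\[
d\pi_x:=\jb u^{-q}\,d\mu,\qquad \beta(x):=\int\jb u\,d\pi_x,\qquad h(x):=\int|a^\top(x^*-x)|\,d\pi_x .
\]
Thus $\pi_x$ records the curvature near $x$. Distant hinges are negligible, because
\begin{equation}\label{eq:far}
\int_{|u|>\Lambda}\jb u\,d\pi_x\le CK\Lambda^{2-q}\le K^{-20}.
\end{equation}
Taylor's formula gives $F(x)-f(x)=\iint(t-|u|)_+\,\kappa(dt)\,d\mu$. By \eqref{eq:kappa} and \eqref{eq:far},
\begin{equation}\label{eq:bias}
c\beta(x)-\tau\le F(x)-f(x)\le C\beta(x).
\end{equation}
For a finite measure $\varpi$ on hinges, put
\[
H(\varpi):=\int aa^\top d\varpi,\qquad \cZ(\varpi):=\Bigl\{\int\theta\,a\,d\varpi:\ \theta\text{ measurable},\ |\theta|\le1\Bigr\}.
\]
The set $\cZ(\varpi)$ is increasing and additive in $\varpi$.

Draw independent $Z_1,\dots,Z_m$ once, and define
\[
\tF(x):=\frac1{2m}\sum_{l=1}^m\sum_{s\in\cS}w_s\bigl(f(x+sZ_l)+f(x-sZ_l)\bigr).
\]
This function is convex, satisfies $\tF\ge f$, and has $K$-Lipschitz gradient. Its value and gradient cost $2m|\cS|$ inquiries. Let $D(x',x):=\tF(x')-\tF(x)-\nabla\tF(x)^\top(x'-x)$.

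\begin{lem}\label{lem:sample}
With probability at least $1-1/n$, we have $\|Z_l\|\le2\sqrt n$ for all $l$, and the following hold for all $x,x'$ of norm at most $2K$.
\begin{enumerate}
\item[(a)] $|\tF(x)-F(x)|\le C\beta(x)/\Lambda+\tau$.
\item[(b)] $\tF(x)-f^*+c\,h(x)\le\nabla\tF(x)^\top(x-x^*)+C\beta(x)+\tau$.
\item[(c)] $\pi_x\le3^q\pi_{x'}+\varpi$ for a measure $\varpi$ with $|\varpi|\le C\Lambda D(x',x)+\tau$.
\item[(d)] $\nabla\tF(x)-\nabla\tF(x')$ is within distance $CD(x',x)/\delta+\tau$ of the set $C\delta\,\cZ(\pi_x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\xi$ take each value $\pm sZ_l$ with probability $w_s/2m$, so that $\tF(x)=\E_\xi f(x+\xi)$. Let $\kappa_i$ be the law of $a_i^\top\xi$, which is symmetric. Divide $[-4\Lambda,4\Lambda]$ into cells of length $\delta$. Call the index $i$ \emph{good} if $|a_i^\top Z_l|\le\log n$ for all $l$ and
\[
|\kappa_i(I)-\kappa(I)|\le\kappa(I)/\Lambda\quad\text{for every cell }I .
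\]
For a cell $I$ containing $t$, the number $\kappa_i(I)$ is the mean of $m$ independent terms with expectation $\kappa(I)\ge c\delta\jb t^{-q}/\Lambda$. Replace a term by zero when $|a_i^\top Z_l|>\log n$. This changes its expectation by less than any power of $1/n$. It also bounds the term by $C(\log n)^q\jb t^{-q}$, since only scales $s\ge c\jb t/\log n$ can then reach $I$. By the Chernoff bound, a relative deviation of $1/(2\Lambda)$ has probability at most
\[
2\exp\bigl(-cm\delta/(\Lambda^3\log^qn)\bigr)=2\exp(-c\Lambda/\log^qn).
\]
So each index is bad with probability less than any power of $1/n$. By Markov's inequality and Gaussian concentration, with probability at least $1-1/n$ we have $\sum_{i\text{ bad}}\nu_i\le K^{-20}$ and $\|Z_l\|\le2\sqrt n$ for all $l$. Assume this from now on.

Taylor's formula, applied to each $\phi_i$, gives
\begin{align}
\tF(x)-f(x)&=\iint(t-|u|)_+\,\kappa_i(dt)\,d\mu,\label{eq:T1}\\
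\E_\xi\nabla f(x+\xi)^\top\xi&=\iint_{t>|u|}t\,\kappa_i(dt)\,d\mu,\label{eq:T2}\\
\nabla\tF(x)-\nabla\tF(x')&=\int\sgn(u-u')\,\kappa_i([u,u'])\,a\,d\mu,\label{eq:T3}\\
D(x',x)&=\int\gamma\,d\mu,\qquad\text{where }\gamma:=\int_{[u,u']}|u'-t|\,\kappa_i(dt).\notag
\end{align}
In \eqref{eq:T1}--\eqref{eq:T3}, the integral over $\vartheta$ for fixed $i$ and $t$ has size at most $\nu_i(2t^2+4K)$. Each $\kappa_i$ is supported in $[-K,K]$, and $\kappa_i(|t|>\Lambda)\le C(\log n/\Lambda)^q$ for good $i$. We may therefore restrict these three integrals to good $i$ and $|t|\le\Lambda$, with error at most $K^{-10}$. By \eqref{eq:kappa} the same holds for the integral representing $F-f$. Call a hinge \emph{regular} if $i$ is good and $|u|\le\Lambda$. The other hinges have $\pi_x$-mass at most $CK^{-20}$.

(a) Compare $\kappa_i$ with $\kappa$ cell by cell. Since $(t-|u|)_+$ is $1$-Lipschitz, its two integrals differ by at most $C(\Lambda^{-1}+\delta)\jb u^{1-q}$. Now integrate against $\mu$.

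(b) Let $D_f$ be defined like $D$, with $f$ in place of $\tF$. Expanding $f^*$ around $x+\xi$ and averaging gives
\[
\tF(x)-f^*+\E_\xi D_f(x^*,x+\xi)=\nabla\tF(x)^\top(x-x^*)+\E_\xi\nabla f(x+\xi)^\top\xi .
\]
By \eqref{eq:T2} the last term is at most $C\beta(x)+K^{-10}$. The quantity $D_f(x^*,x+\xi)$ is the $\mu$-integral of $|u^*|$ over the hinges for which $u^*$ and $u+a^\top\xi$ have opposite signs. For a regular hinge with $u^*\ne0$, this event has probability at least $\kappa_i(t>|u|)\ge c\jb u^{-q}$. Since $|u^*|\ge|a^\top(x^*-x)|-|u|$, we get $\E_\xi D_f(x^*,x+\xi)\ge c(h(x)-\beta(x)-K^{-10})$.

(c) If $|u-u'|\le2$, then $\jb u^{-q}\le3^q\jb{u'}^{-q}$. Let $\varpi$ be the restriction of $\pi_x$ to the remaining hinges. For a regular one, the unit subinterval of $[u,u']$ that ends at $u$ contributes at least $c\jb u^{-q-1}\ge c\jb u^{-q}/\Lambda$ to $\gamma$. This gives the bound on $|\varpi|$.

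(d) If $|u-u'|\le3\delta$, then $\kappa_i([u,u']\cap[-\Lambda,\Lambda])\le C\delta\jb u^{-q}$. These hinges contribute to \eqref{eq:T3} a vector in $C\delta\cZ(\pi_x)$. Suppose $|u-u'|>3\delta$. The part of $[u,u']$ at distance at least $\delta$ from $u'$ has $\kappa_i$-mass at most $\gamma/\delta$. It contains a full cell within distance $3\delta$ of $u'$. If the rest of $[u,u']$ meets $[-\Lambda,\Lambda]$, its mass is at most $C$ times the mass of that cell. These hinges therefore contribute a vector of norm at most $CD(x',x)/\delta$.
\end{proof}

\subsection{Preconditioning by Gradient Differences}

A \emph{probe} at $x$ uses a fresh Gaussian vector $Z$ and returns
\[
y:=\sum_{s\in\cS}w_s\bigl(\nabla f(x+sZ)-\nabla f(x-sZ)\bigr)=\int\chi\,a\,d\mu .
\]
Here $\zeta:=a^\top Z$ and $\chi:=\sgn(\zeta)\sum_sw_s\mathbf 1\{|u|<s|\zeta|\}$. The inequality $|u|<s|\zeta|$ implies $s\ge\jb u/\jb\zeta$. It holds when $s\ge\jb u/2$ and $|\zeta|>2$. Consequently
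\begin{equation}\label{eq:chi}
|\chi|\le C\jb\zeta^q\jb u^{-q},\qquad \chi\zeta\ge0,\qquad \E\chi\zeta\ge c\jb u^{-q}\ \text{ if }|u|\le\Lambda .
\end{equation}
Set $J:=\lfloor n/W^2\rfloor$, $\omega:=n/W^{18}$ and $k_0:=\lfloor n\delta\rfloor$. Let the columns of $Y$ be $J$ independent probes at $x$, and put
\[
M:=(I+\omega YY^\top)^{-1/2}.
\]

\begin{lem}\label{lem:probe}
Suppose that $\beta(x)\le C$ and $h(x)\le W^3$. With probability at least $1-CW^{-2}$, we have $\omega\|Y^\top(x^*-x)\|^2\le\rho^2$, and the $k_0$ largest eigenvalues of $MH(\pi_x)M$ sum to at most $W^{-2}$.
\end{lem}

\begin{proof}
By \eqref{eq:chi} and Minkowski's inequality, $\E(y^\top(x^*-x))^2\le Ch(x)^2$. Hence $\E\,\omega\|Y^\top(x^*-x)\|^2\le Cn^2W^{-14}\le C\rho^2W^{-13}$, and Markov's inequality gives the first claim.

Let $\Sigma$ be the eigenvalue sum in the second claim, and let $\Pi$ project onto the corresponding eigenvectors. Take one more probe $y$, with Gaussian vector $Z$, and put $X:=(My)^\top\Pi MZ$. By \eqref{eq:chi}, \eqref{eq:far} and Minkowski's inequality,
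\[
\E[X\mid Y]=\int(\E\chi\zeta)\,\|\Pi Ma\|^2d\mu\ge c(\Sigma-\tau),\qquad \E X^2\le C|\pi_x|^2\le C .
\]
Let $\mathcal E$ be the event $\omega\|My\|^2>1$. Outside $\mathcal E$ we have $|X|\le\|\Pi MZ\|/\sqrt\omega$. Therefore
\[
\E\Sigma\le C\sqrt{k_0/\omega}+C\sqrt{\Pr(\mathcal E)}+\tau .
\]
Let $\sigma_j$ be the singular values of $Y':=[Y,y]$. By the Sherman--Morrison formula and the exchangeability of the columns of $Y'$,
\[
\Pr(\mathcal E)\le2\,\E\frac{\omega\|My\|^2}{1+\omega\|My\|^2}=\frac2{J+1}\,\E\sum_j\frac{\omega\sigma_j^2}{1+\omega\sigma_j^2}\le\frac{\sqrt\omega}{J+1}\,\E\|Y'\|_* .
\]
The matrix $Y'$ is the $\mu$-integral of the rank-one matrices $a\,(\chi_1,\dots,\chi_{J+1})$, where $\chi_l$ belongs to the $l$-th probe. So $\E\|Y'\|_*\le C\sqrt{J+1}\,|\pi_x|$ by \eqref{eq:chi}. It follows that $\Pr(\mathcal E)\le CW^{-8}$ and $\E\Sigma\le CW^{-4}$. Markov's inequality completes the proof.
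\end{proof}

\subsection{Minimizing the Smoothed Function}

We now work on the event of Lemma~\ref{lem:sample}. Let $\mathcal X$ be the convex hull of $\bar x$ and the ball of radius $n^2$ around $\bar z$. Call $x$ \emph{admissible} if $x\in\mathcal X$ and $\tF(x)\le\tF(\bar x)$. By \eqref{eq:bias} and Lemma~\ref{lem:sample}(a), every admissible point satisfies
\begin{equation}\label{eq:adm}
\tF(x)-f^*\le1+C/\Lambda,\qquad f(x)\le\tF(x)-c\beta(x)+2\tau,\qquad\beta(x)\le C .
\end{equation}
We use the following form of Gr\"unbaum's inequality \citep{lv}. Under a log-concave probability density, a halfspace whose boundary contains the centroid has probability between $1/e$ and $1-1/e$.

\paragraph{The inner procedure.} The input consists of two admissible points $x_0$ and $x'$, a matrix $Y$ with its associated $M$, and a point $z$ of the set
\[
E:=\{v:\ \|v-\bar z\|\le r,\ \ \omega\|Y^\top(v-x_0)\|^2\le\rho^2\}.
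\]
Steps are numbered consecutively by $t=1,2,\dots$. They are grouped into \emph{stages} indexed by $j=\delta^{-4},2\delta^{-4},4\delta^{-4},\dots$. Stage $j$ has one \emph{block} of $\Lambda j$ steps for each radius $\varrho\in\{\rho,2\rho,4\rho,\dots,2r\}$, and that block uses the Gaussian law $N(z,\varrho^2M^2/j)$. Let $\hat t$ be obtained from $t$ by setting its last nonzero digit in base $\Lambda$ to zero. Step $t$ is as follows.
\begin{enumerate}
\item Let $z_t$ be the centroid of the block's Gaussian law, restricted to the intersection of the halfspaces $\{v:g_k^\top(v-z_k)\le0\}$ over the earlier steps $k$ of the block.
\item Find $x_t$ in the convex hull of $z_t,x_{t-1},x_{\hat t},x'$ such that, with $g_t:=\nabla\tF(x_t)$,
\begin{equation}\label{eq:search}
\tF(x_t)\le\tF(v)\quad\text{and}\quad g_t^\top(v-x_t)\ge-\tau\qquad\text{for all }v\in\{z_t,x_{t-1},x_{\hat t},x'\}.
\end{equation}
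\item Stop if no $v\in E$ satisfies
\begin{equation}\label{eq:alive}
g_k^\top(x_k-v)\ge\tfrac18\bigl(1+\|v-z\|^2/\rho^2\bigr)\qquad\text{for all }1\le k\le t .
\end{equation}
\end{enumerate}
If $g_t=0$ the procedure stops, so all the halfspaces are proper. Their intersection has Gaussian probability at least $e^{-\Lambda j}$. Conditioning a standard Gaussian on such an event moves its mean by at most $\sqrt{2\Lambda j}$. Hence $\|z_t-z\|\le\varrho\sqrt{2\Lambda}$, and all $x_t$ are admissible.

To obtain \eqref{eq:search}, minimize $\tF$ over the hull to accuracy $K^{-6}$, and keep the best among the result and the four vertices. The second inequality follows because the hull has diameter at most $4K$ and $\nabla\tF$ is $K$-Lipschitz. This is a problem in three variables, and the center of gravity method solves it with $C\log n$ evaluations of $\tF$.

\begin{lem}\label{lem:inner}
Suppose that the $k_0$ largest eigenvalues of $MH(\pi_{x_0})M$ sum to at most $\sigma^2$, where $1/W\le\sigma\le C$. Then the procedure stops within $C\rho\delta\Lambda^5(\Delta+\sigma)\log n$ steps, where $\Delta$ is the decrease of $\tF$ from $x_0$ to the last iterate. With no further inquiries one can find a probability vector $(\lambda_t)_{t\ge1}$ and a point $z^+\in E$ such that
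\begin{equation}\label{eq:cert}
\sum_t\lambda_t\,g_t^\top(x_t-v)\le\frac18+\frac{\|v-z\|^2-\|v-z^+\|^2}{8\rho^2}\qquad\text{for all }v\in E .
\end{equation}
\end{lem}

\begin{proof}
Consider a stage $j\le k_0$ that ends, within $n$ steps in total, without the procedure stopping. Let $\bar\Delta$ be $\sigma$ plus the decrease of $\tF$ up to that time. We claim that
\begin{equation}\label{eq:claim}
j<\rho\delta\Lambda^4\bar\Delta .
\end{equation}
Since $\bar\Delta\le C$, the claim implies that the next stage also has index at most $k_0$ and ends within $n$ steps. The first stage has index $\delta^{-4}\le\rho\delta\sigma$. So \eqref{eq:claim} gives the stated number of steps by induction. We prove it in three parts.

\emph{A common bound on the curvature.} Let $d_t:=\tF(x_{t-1})-\tF(x_t)\ge0$. By \eqref{eq:search},
\[
D(x_{t-1},x_t)\le d_t+\tau,\qquad D(x_{\hat t},x_t)\le\tau+\sum_{\hat t<k\le t}d_k .
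\]
Integers up to $n$ have a bounded number of digits in base $\Lambda$. For each $k$ and each position of the last nonzero digit of $t$, at most $\Lambda$ values of $t$ satisfy $\hat t<k\le t$. Thus $\sum_tD(x_{\hat t},x_t)\le C\Lambda\bar\Delta$. Apply Lemma~\ref{lem:sample}(c) to every pair $(x_t,x_{\hat t})$, and let $\varpi$ be the sum of the resulting measures. The map $t\mapsto\hat t$ reaches $0$ in a bounded number of moves, so
\begin{equation}\label{eq:major}
\pi_{x_t}\le C(\pi_{x_0}+\varpi)\ \text{ for all }t,\qquad|\varpi|\le C\Lambda^2\bar\Delta .
\end{equation}

\emph{The gradients are close to a subspace.} Let $\varpi'$ be a finite measure on hinges, and let $U'$ be spanned by the top $j$ eigenvectors of $MH(\varpi')M$, with eigenvalue sum $\Sigma'$. By the Cauchy--Schwarz inequality, every vector of $M\cZ(\varpi')$ is within $(|\varpi'|\Sigma'/j)^{1/2}$ of $U'$. This distance is at most $C\sigma/\sqrt j$ for $\varpi'=\pi_{x_0}$, and at most $|\varpi|/\sqrt j$ for $\varpi'=\varpi$.

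Fix a block of stage $j$. Mark every $\Lambda$-th step, beginning with the first, and also every step with $d_t>\bar\Delta/j$. Let $U$ be spanned by the two subspaces just described and by the vectors $Mg_t$ for marked $t$. Then $\dim U\le4j$. For unmarked $t$, Lemma~\ref{lem:sample}(d), \eqref{eq:major} and $j\ge\delta^{-4}$ give
\[
\dist\bigl(M(g_t-g_{t-1}),U\bigr)\le\frac{C\delta\Lambda^2\bar\Delta}{\sqrt j}+\frac{C(\bar\Delta/j+\tau)}\delta\le\frac{C\delta\Lambda^2\bar\Delta}{\sqrt j}.
\]
Summing from the last marked step, we obtain
\begin{equation}\label{eq:resid}
\dist(Mg_t,U)\le C\delta\Lambda^3\bar\Delta/\sqrt j\qquad\text{for every $t$ in the block.}
\end{equation}

\emph{A comparison of Gaussian measures.} Suppose that \eqref{eq:claim} fails. Let $v\in E$ satisfy \eqref{eq:alive} at the end of the stage. Take the block with the smallest radius $\varrho\ge\|v-z\|$, and put $\eta:=\varrho/(16\rho)$. Since $1+\|v-z\|^2/\rho^2\ge\varrho/\rho$, relations \eqref{eq:search} and \eqref{eq:alive} give $g_t^\top(z_t-v)\ge\eta$. All halfspaces of the block therefore contain $v+\mathcal S_0$, where
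\[
\mathcal S_0:=\{x:\ |g_t^\top x|\le\eta\text{ for all $t$ in the block}\}.
\]
Let $X:=\varrho MZ/\sqrt j$, and split $Z$ into its independent components in $U$ and $U^\perp$. With probability at least $K^{-20j}$ the first component has norm at most $K^{-4}$. As $\|g_t\|\le5K^2$, it then contributes at most $\eta/2$ to each $|g_t^\top X|$. By \eqref{eq:resid}, the contribution of the second component has standard deviation at most $C\varrho\delta\Lambda^3\bar\Delta/j\le C\eta/\Lambda$. A union bound gives $\Pr(X\in\mathcal S_0)\ge K^{-20j}/2$.

Because $v,z\in E$, we have $\|M^{-1}(v-z)\|^2\le\varrho^2+4\rho^2\le5\varrho^2$. The set $\mathcal S_0$ is symmetric, so shifting the Gaussian density yields $\Pr(z+X\in v+\mathcal S_0)\ge e^{-5j/2}\Pr(X\in\mathcal S_0)$. Gr\"unbaum's inequality now gives
\[
(1-1/e)^{\Lambda j}\ge\tfrac12e^{-5j/2}K^{-20j},
\]
which is false for large $n$. This proves \eqref{eq:claim}.

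When the procedure stops, the minimax theorem provides $\lambda$ such that the function $v\mapsto\sum_t\lambda_tg_t^\top(x_t-v)-\|v-z\|^2/(8\rho^2)$ is at most $1/8$ on $E$. Let $z^+$ maximize it over $E$. Strong concavity gives \eqref{eq:cert}.
\end{proof}

Chaining $W$ calls of the procedure gives the main result of this section.

\begin{pro}\label{pro:fixed}
Under Assumption~\ref{assum}, there is a randomized method that makes at most $n/\Lambda$ inquiries and, with probability at least $1-\Lambda^{-1/2}$, returns $x\in\mathcal X$ with
\[
f(x)-f^*\le1-c\qquad\text{and}\qquad h(x)\le\Lambda .
\]
\end{pro}

\begin{proof}
Sample $\tF$ and call the inner procedure $W$ times. The first call uses $x_0=x'=\bar x$, $Y=0$ and $z=\bar z$. Each later call is built from the preceding one:
\begin{itemize}
\item $x'$ is its last iterate, and $x_0$ is drawn from its iterates with probabilities $\lambda_t$;
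\item $Y$ consists of $J$ new probes at $x_0$;
\item $z$ is the projection of its output $z^+$ onto the new set $E$.
\end{itemize}
We abort if $E$ is empty or the budget of inquiries is exhausted.

Say that a call is \emph{valid} if $x^*\in E$ and the hypothesis of Lemma~\ref{lem:inner} holds, with $\sigma=C$ for the first call and $\sigma=1/W$ for the others. The first call is valid by \eqref{eq:adm}. After a valid call, \eqref{eq:cert} with $v=x^*$ and Lemma~\ref{lem:sample}(b) give $\sum_t\lambda_th(x_t)\le CW$. The next $x_0$ thus has $h(x_0)\le W^3$ with probability at least $1-CW^{-2}$. By Lemma~\ref{lem:probe}, all calls are valid with probability at least $1-C/W$. Assume that they are.

Every iterate of a call has value at most $\tF(x')$. Hence the decrease $\Delta$ of a call is at most the decrease of the best known value during that call and the preceding one. The numbers $\Delta+\sigma$ of all calls therefore sum to at most $C$. A step costs at most $Cm\log^2n$ inquiries, and $m\delta=\Lambda^4$. Including the probes, the number of inquiries is at most
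\[
C\rho\Lambda^9\log^3n+CWJ\log n\le n/\Lambda^5 .
\]

Let $x$ be drawn by choosing a call uniformly at random and then an iterate according to its weights. Projections onto the sets $E$ do not increase the distance to $x^*$, so \eqref{eq:cert} telescopes to
\[
\E\,\nabla\tF(x)^\top(x-x^*)\le\frac18+\frac{r^2}{8W\rho^2}=\frac14 .
\]
By Lemma~\ref{lem:sample}(b), $\E h(x)\le C$ and $C\,\E\beta(x)\ge\E\tF(x)-f^*-1/4-\tau$. Substitute the latter into \eqref{eq:adm}. For some $\theta\in(0,1)$ depending only on $p$, we get
\[
\E f(x)-f^*\le(1-\theta)\bigl(\E\tF(x)-f^*\bigr)+\theta/4+3\tau\le1-\theta/2 .
\]
So $f(x)-f^*\le1-\theta/4$ with probability at least $\theta/4$. Draw $\lceil\log^2n\rceil$ independent copies of $x$ and return one with the least value of $f$. It has the required value except with probability $e^{-c\log^2n}$. All copies have $h\le\Lambda$ except with probability $C\Lambda^{-1}\log^2n$.
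\end{proof}

\section{Upper Complexity Bound for Generalized Linear Losses}
\label{sec:upper}

We now remove Assumption~\ref{assum}. Let $f\in\cG_n$ and $\varepsilon=n^{-p}$. Zero rows of $A$ only add a constant and will be ignored.

The method keeps a point $\bar x$, a level $V$, and a quadratic function $Q$ with Hessian $2P$. Initially $\bar x=0$, $V=1$ and $Q(v)=\|v\|^2$. At all times $\bar z$ is the minimizer of $Q$, and
\[
B:=P^{-1/2}/(n\Lambda^3).
\]
As long as $V>\varepsilon$, the method performs the following \emph{round}.
\begin{enumerate}
\item Apply Proposition~\ref{pro:fixed} to the function $v\mapsto f(Bv)/V$ and the points $B^{-1}\bar x$, $B^{-1}\bar z$. Let $x$ be $B$ times its output.
\item For each $s\in\cS$ in turn, run \emph{trials} in batches of $\Lambda$, until a batch has fewer than $\Lambda/10$ accepted trials. A trial draws a fresh $Z$ and computes
\[
y:=w_s\bigl(\nabla f(x+sBZ)-\nabla f(x-sBZ)\bigr).
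\]
It is \emph{accepted} if $\|Z\|\le2\sqrt n$ and $s\,y^\top BZ\ge V/\Lambda$. In that case add $(y^\top(v-x))^2/(nV^2)$ to $Q(v)$, and update $P$, $B$ and $\bar z$ at once.
\item Set $\bar x:=x$ and $V:=(1-1/\log n)V$.
\end{enumerate}
The output is the final $\bar x$. There are at most $p\log^2n+1$ rounds. The matrix $P$ only increases, so $\|Ba\|$ only decreases for each fixed vector $a$.

\begin{lem}\label{lem:count}
The method makes at most $10^6pn$ inquiries, and $\|P\|\le n^{2p+2}$ throughout.
\end{lem}

\begin{proof}
An accepted trial has $\|By\|\ge V/(2\Lambda^2\sqrt n)$. It therefore multiplies $\det P$ by
\[
1+\frac{y^\top P^{-1}y}{nV^2}=1+\frac{n\Lambda^6\|By\|^2}{V^2}\ge\Lambda .
\]
It also has $\|y\|\le2s\|BZ\|\le1$. After $k\le n^2$ acceptances we thus have $\|P\|\le1+k/(n\varepsilon^2)\le n^{2p+2}$, and so $\Lambda^k\le n^{(2p+2)n}$. Since $\Lambda\ge n^{1/6001}$, the number of acceptances never exceeds $24004\,pn$.

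Apart from the last batch for each round and scale, at least a tenth of the trials are accepted. A trial costs two inquiries. The last batches and the applications of Proposition~\ref{pro:fixed} cost $o(n)$ in total.
\end{proof}

\begin{thm}\label{thm:upper}
Fix $p\ge1$, and let $n$ be sufficiently large in terms of $p$. There is a randomized first-order method that, for every $f\in\cG_n$, makes at most $10^6pn$ inquiries and with probability at least $1-n^{-10^{-5}}$ returns $\hat x$ with $f(\hat x)-f^*\le n^{-p}$.

In particular, suppose that $L$ and $R$ are given, that $\|A\|\le L$, and that the logistic loss \eqref{eq:logistic} has a minimizer $x^*$ with $\|x^*\|\le R$. Then, for any number of samples, the same bounds on inquiries and probability hold for finding $\hat x$ with
\[
l_{A,b}(\hat x)-l_{A,b}(x^*)\le n^{-p}L^2R^2 .
\]
\end{thm}

\begin{proof}
We show that, with the stated probability, the following holds before each round and at termination:
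\begin{equation}\label{eq:inv}
F_B(\bar x)-f^*\le V,\qquad\|\bar x\|\le2n,\qquad Q(x^*)\le\Lambda^4 .
\end{equation}
Since $f\le F_B$, this and Lemma~\ref{lem:count} prove the theorem. Initially \eqref{eq:inv} holds, because $f(0)-f^*\le1/2$ and $F_B(0)-f(0)\le Cn\|B\|^2$.

\emph{Step 1 of a round.} Assume \eqref{eq:inv}. The rescaled function has unit rows $Ba_i/\|Ba_i\|$ and curvature bounds $\nu_i=\|Ba_i\|^2/V$, whose sum is at most $K$. From $(x^*-\bar z)^\top P(x^*-\bar z)\le Q(x^*)$ we get $\|B^{-1}(x^*-\bar z)\|\le r$ and $\|\bar z\|\le1+\Lambda^2$. By Lemma~\ref{lem:count}, $B^{-1}\bar x$ and $B^{-1}\bar z$ have norm at most $K$. So Assumption~\ref{assum} holds.

Let $\mu_0$ be the hinge measure of the original $f$, let $u_0:=a^\top x-\vartheta$, and let $B_0$ be the matrix $B$ at the start of the round. Under the rescaling, $u=u_0/\|B_0a\|$ and $d\mu=\|B_0a\|\,d\mu_0/V$. Except with probability $\Lambda^{-1/2}$, Proposition~\ref{pro:fixed} therefore gives $\|x\|\le2n$ and
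\begin{equation}\label{eq:out}
f(x)-f^*\le(1-c)V,\qquad\int|a^\top(x^*-x)|\,\bigl\langle u_0/\|B_0a\|\bigr\rangle^{-q}d\mu_0\le\Lambda V .
\end{equation}

\emph{Step 2 makes the smoothing error small.} Define
\[
m_s:=w_s\int s\|Ba\|\,\mathbf 1\{|u_0|\le s\|Ba\|\}\,d\mu_0 .
\]
This quantity does not increase during Step 2. In a trial,
\[
s\,y^\top BZ=w_s\int s|a^\top BZ|\,\mathbf 1\{|u_0|<s|a^\top BZ|\}\,d\mu_0\ge\Theta\,m_s ,
\]
where $\Theta\in[0,1]$ is the fraction of $m_s$ carried by the hinges with $|a^\top BZ|>\|Ba\|$. We have $\E\Theta>0.31$, and hence $\Pr(\Theta\ge0.1)>0.23$. While $m_s\ge10V/\Lambda$, each trial is thus accepted with conditional probability at least $1/5$. The probability that a batch ends with $m_s\ge10V/\Lambda$ and has fewer than $\Lambda/10$ acceptances is at most $e^{-c\Lambda}$.

Outside these events, Step 2 ends with $m_s<10V/\Lambda$ for all $s$. For each $|u|\le\Lambda$ there is $s\in\cS$ with $|u|\le s\le2\jb u$, and then $\jb u^{1-q}\le Cw_ss$. Applying \eqref{eq:far} and \eqref{eq:bias} with the new $B$, we get
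\[
F_B(x)-f(x)\le C\sum_sm_s+CK^{-20}V\le CV\Lambda^{-1}\log n .
\]
Together with \eqref{eq:out}, this gives $F_B(x)-f^*\le(1-1/\log n)V$.

\emph{Step 2 keeps $Q(x^*)$ small.} In a trial, $\zeta:=a^\top BZ/\|Ba\|$ is standard Gaussian and $\|Ba\|\le\|B_0a\|$. As in \eqref{eq:chi},
\[
|y^\top(x^*-x)|\le C\int|a^\top(x^*-x)|\,\jb\zeta^q\,\bigl\langle u_0/\|B_0a\|\bigr\rangle^{-q}d\mu_0 .
\]
By Minkowski's inequality and \eqref{eq:out}, the trial increases $Q(x^*)$ by at most $C\Lambda^2/n$ in conditional expectation. There are at most $Cn$ trials. Stop the process at the first failure of any of the events above or of \eqref{eq:inv}. The stopped value of $Q(x^*)$ has expectation at most $C\Lambda^2$, so it exceeds $\Lambda^4$ with probability at most $C\Lambda^{-2}$.

The total failure probability is at most $C\Lambda^{-1/2}\log^2n\le n^{-10^{-5}}$.
\end{proof}

\section{Lower Complexity Bounds for Randomized Methods}
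\label{sec:lower}

In this section $p$ is fixed, and $o(1)$ refers to $n\to\infty$. Each proof gives a random instance on which every method fails with probability $1-o(1)$. Averaging then yields a fixed bad instance for each method.

Let $G$ be an $n\times n$ matrix with independent standard Gaussian entries. With probability $1-o(1)$ \citep{edelman},
\begin{equation}\label{eq:G}
\|G\|\le3\sqrt n\qquad\text{and}\qquad\|G^{-1}\|\le n .
\end{equation}
The next lemma uses the conditioning argument of \citet{bhsw}.

\begin{lem}\label{lem:matvec}
Let $e$ be a fixed unit vector. In each of $T\le n/8$ turns, a randomized algorithm chooses $x_t$, observes $Gx_t$, chooses $y_t$, and observes $G^\top y_t$. With probability $1-o(1)$, $\|Gx_t-e\|\ge n^{-2}$ for all $t$.
\end{lem}

\begin{proof}
We build orthonormal vectors $v_1,\dots,v_T$ and orthonormal vectors $u_0=e,u_1,\dots,u_{2T}$, revealing $G^\top u_i$ as soon as $u_i$ is defined. In turn $t$, choose $v_t$ so that $x_t\in\Span\{v_1,\dots,v_t\}$. Let $\chi_tu_{2t-1}$, with $\chi_t>0$, be the component of $Gv_t$ orthogonal to $u_0,\dots,u_{2t-2}$. Then choose $u_{2t}$ so that $y_t\in\Span\{u_0,\dots,u_{2t}\}$. These data determine all observations.

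By rotational invariance and induction, the block of $G$ on the orthogonal complements of the vectors defined so far is standard Gaussian, given the past. Hence $\chi_t^2$ is chi-square with $d_t:=n-2t+1$ degrees of freedom. The direction $u_{2t-1}$ is independent of it and uniform in the available subspace. The part of each new $G^\top u_i$ orthogonal to the defined $v$'s is a fresh standard Gaussian.

The algorithm could therefore generate the $u_i$ itself. It amounts to a randomized rule for choosing $v_t$ from the \emph{record} of the earlier $v$'s, $\chi$'s and vectors $G^\top u_i$. The final record determines $\mathsf d:=\dist(e,G\Span\{v_1,\dots,v_T\})$.

Apply the same rule to an $(n+1)\times n$ Gaussian matrix, with $e$ padded by a zero and the vectors $u_{2t}$ chosen arbitrarily. The law of the record changes only in that each $d_t$ increases by one. The likelihood ratio of the first law to the second has second moment
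\[
\prod_t\E\chi_t\,\E\chi_t^{-1}\le\prod_t\sqrt{d_t/(d_t-2)}=O(1),
\]
where the expectations on the left are under the first law. Under the second law, $\mathsf d$ is at least the distance from $e$ to a uniformly random hyperplane through the origin. This is below $n^{-2}$ with probability $O(n^{-3/2})$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Our datasets follow the pattern of \citet{os}, with a Gaussian matrix in place of their bidiagonal one.

\begin{thm}\label{thm:logistic}
Let $p\ge8$, $L=6\sqrt n$ and $R=n^{3/2}$. For every randomized first-order method with at most $n/10$ inquiries, there is a dataset with $N=3n$, $\|A\|\le L$ and $\|x^*\|\le R$ on which the method reaches error $n^{-p}L^2R^2$ with probability $o(1)$.
\end{thm}

\begin{proof}
Use each row of $G$ twice with label $1$ and once with label $-1$. Then $l_{A,b}(x)=\sum_i\phi((Gx)^{(i)})$, where $\phi(t)=4\log(1+e^{-t})+2\log(1+e^t)$ has positive second derivative and is minimized at $\log2$. Under \eqref{eq:G} we have $\|A\|\le L$, and $x^*=(\log2)G^{-1}\mathbf 1$ has norm at most $R$.

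An inquiry takes one turn of Lemma~\ref{lem:matvec}. An error of at most $n^{-p}L^2R^2\le36n^{-4}$ forces $\|G\hat x-(\log2)\mathbf 1\|=O(n^{-2})$. Submit $\hat x/(\sqrt n\log2)$ in one more turn. Its residual for $e=\mathbf 1/\sqrt n$ is $O(n^{-5/2})$, and by the lemma this has probability $o(1)$.
\end{proof}

For the larger class $\cG_n$, a new linear system can be hidden near the solution of the previous one.

\begin{thm}\label{thm:glm}
Let $p\ge16$. For every randomized first-order method with at most $pn/1000$ inquiries, there is $f\in\cG_n$ on which the method reaches error $n^{-p}$ with probability $o(1)$.
\end{thm}

\begin{proof}
Let $J:=\lfloor p/16\rfloor$. Take independent copies $G_1,\dots,G_J$ of $G$ and independent uniformly random orthogonal matrices $O_1,\dots,O_J$ of order $n+1$. We work on the event that all $G_k$ satisfy \eqref{eq:G}. Fix a unit vector $e$ and put
\[
S_k:=n^{-2}[G_k,-e]^\top[G_k,-e],\qquad R_k:=I-S_k .
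\]
Then $0\preceq S_k\preceq I/2$ and $S_k\preceq I-R_k^2\preceq2S_k$.

Write $\hat\xi:=(\xi,1)$. The quadratic $\xi\mapsto\hat\xi^\top(I-R_k^2)\hat\xi$ is strongly convex with minimum $0$. Starting from $\xi_1:=3nx$, we can thus define $\xi_{k+1}$ as an invertible affine function of $\xi_k$, determined by $G_k$, such that
\begin{equation}\label{eq:split}
\|\xi_k\|^2+1=\|R_k\hat\xi_k\|^2+n^{-16}\|\xi_{k+1}\|^2 .
\end{equation}
In particular $\|\xi_{k+1}\|\ge n^7\|G_k\xi_k-e\|$. Say that $x$ \emph{reaches level $k$} if $\|\xi_k\|<n^5$. Then
\begin{equation}\label{eq:reach}
x\text{ reaches level }k+1\quad\Longrightarrow\quad\|G_k\xi_k-e\|<n^{-2}\ \text{ and }\ \|\xi_k\|\le2n .
\end{equation}

Let $\varphi$ be an even convex $C^2$ function with $\varphi''\le3$ that is constant on $[-3n,3n]$ and equals $t^2/2$ for $|t|\ge12n$. Put $\psi(t):=\varphi(t)-t^2/2$ and
\[
f_k(x):=\frac1{27n^2}\Bigl[\frac12\|\xi_1\|^2+\sum_{l=1}^kn^{-16(l-1)}\sum_{j=1}^{n+1}\psi\bigl((O_lR_l\hat\xi_l)^{(j)}\bigr)\Bigr],\qquad f:=f_J .
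\]
By \eqref{eq:split}, up to an additive constant,
\[
27n^2f(x)=\sum_{k=1}^Jn^{-16(k-1)}\sum_j\varphi\bigl((O_kR_k\hat\xi_k)^{(j)}\bigr)+\frac12n^{-16J}\|\xi_{J+1}\|^2 .
\]
Replacing $\varphi(t)$ by $t^2/2$ turns $f$ into $\|x\|^2/6$. As $\varphi''\le3$, the function $f$ has the form \eqref{eq:glm}. By \eqref{eq:reach}, the point with $\xi_{J+1}=0$ minimizes every term and has norm at most $2/3$. So $f\in\cG_n$. A point that does not reach level $J+1$ has error at least $n^{8-16J}/54>n^{-p}$.

Count the output as an inquiry. Put $t_1:=1$, and for $k\ge2$ let $t_k$ be the index of the first inquiry that reaches level $k$. The run of the method on $f_{k-1}$ is independent of $O_k,\dots,O_J$. At a point that does not reach level $k$, we have $\|R_l\hat\xi_l\|\ge n^5/2$ for all $l\ge k$. Each coordinate of $O_lR_l\hat\xi_l$ then lies in $[-12n,12n]$ with probability $O(n^{-7/2})$. By a union bound, with probability $1-o(1)$ and for every $k$, the answers of $f$ before time $t_k$ are those of $f_{k-1}$.

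Up to the inquiry $t_{k+1}$, the run thus agrees with one that is answered by $f_{k-1}$ before time $t_k$ and by $f_k$ from then on. In this run $G_k$ is not used before time $t_k$. Each later answer needs two products with $S_k$, that is, two turns of Lemma~\ref{lem:matvec}, the first of which submits $\xi_k$. By that lemma and \eqref{eq:reach}, $t_{k+1}\ge t_k+n/20$ with probability $1-o(1)$. Reaching level $J+1$ therefore takes more than $Jn/20\ge pn/640$ inquiries.
\end{proof}

It remains to compare with $\cF_n$. We smooth the bisection instance of \citet{ny} and \citet{bgp} in the manner of \citet{gn}, and add random offsets to prevent ties.

\begin{pro}\label{pro:smooth}
Let $p\ge8$ and $d:=\lfloor\frac{p-6}4\log_{10}n\rfloor$. For every randomized first-order method with at most $nd/10$ inquiries, there is a function in $\cF_n$ on which the method reaches error $n^{-p}$ with probability $o(1)$.
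\end{pro}

\begin{proof}
Put $\eta:=100^{-d}/10$ and $\alpha:=\eta/(nd)^4$. For $j\le n$ and $l\le d$, draw independent uniform signs $s_{jl}$ and uniform offsets $o_{jl}\in[0,\eta]$. Let $z_{jl}:=\sum_{1\le i<l}s_{ji}4^{-i}$, and define the affine \emph{pieces} $\ell_{jl}$ and their upper bounds $U_{jl}$ by
\begin{align*}
\ell_{jl}(x)&:=100^{-l}+o_{jl}+2\cdot25^{-l}s_{jl}(z_{jl}-x^{(j)}),\\
U_{jl}(x)&:=100^{-l}+o_{jl}+2\cdot25^{-l}|z_{jl}-x^{(j)}| .
\end{align*}
Since $|z_{j,l+1}-z_{jl}|=4^{-l}$, we have $U_{j,l+1}\le U_{jl}$.

The function $g:=\max\{0,\max_{j,l}\ell_{jl}\}$ is $1$-Lipschitz. It vanishes at the point $(z_{j,d+1})_j$, which has norm at most $\sqrt n$. Let $f(x):=\min_v\{g(v)+\|v-x\|^2/(2\alpha)\}$. Then $f^*=0$, $f\ge g-\alpha/2$, and $\nabla f$ is $1/\alpha$-Lipschitz. Pieces with $\ell_{jl}(x)<g(x)-3\alpha$ do not affect $f(x)$ or $\nabla f(x)$.

To answer an inquiry $x$, reveal pieces as follows. Among the first unrevealed pieces of the $n$ coordinates, take one with the largest $U_{jl}(x)$. Stop if there is none, or if this value is more than $3\alpha$ below the maximum of $0$ and the revealed pieces at $x$. Otherwise reveal the piece and repeat. The answer depends only on revealed pieces. Each revealed sign is a fresh fair coin. With probability at least $1/2$ it is a \emph{hit}, meaning that $\ell_{jl}(x)=U_{jl}(x)$. After a hit we stop, unless another bound is within $3\alpha$ of $U_{jl}(x)$.

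Until piece $(j,l)$ is revealed, the inquiries agree with those made when the pieces $(j,l')$, $l'\ge l$, are deleted. Those inquiries are independent of $o_{jl}$. The probability that such a tie ever occurs is thus at most $6(nd)^3\alpha/\eta=o(1)$. Without ties there are at most $nd/10$ hits. By the Chernoff bound, at most $nd/2$ pieces are then revealed, with probability $1-o(1)$.

At least $n/2$ coordinates therefore keep an unrevealed sign. With probability $1-o(1)$, one of them gives $g(\hat x)\ge100^{-d}$ at the output $\hat x$. The rescaled function $\alpha f(\sqrt n\,x)/n$ lies in $\cF_n$, and its error is at least $\alpha100^{-d}/(2n)\ge n^{1-p}/(20d^4)>n^{-p}$.
\end{proof}

\section{Concluding Remarks}

For each fixed $p\ge8$ and large $n$, the randomized first-order complexity of binary logistic regression at accuracy $n^{-p}L^2R^2$ is of order $n$, while that of smooth convex optimization is of order $n\log n$. The result concerns information only. Our method computes centroids and searches over high-dimensional convex sets, and its constant and its threshold on $n$ are far too large for practical use.

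Three questions remain open. We do not know whether a deterministic method can save the factor $\log n$. Our upper bound treats fixed $p$, and we have not shown that $O(n\log(1/\varepsilon)/\log n)$ inquiries suffice for all smaller $\varepsilon$. Finally, the linear dependence on $p$ is proved necessary for $\cG_n$, but not for the logistic loss alone.

\end{document}
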